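# Generic Short-Memory Hawkes Networks are Learnable at a Near-Parametric Rate under Heavy-Tailed Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate Hawkes processes (MHPs) describe networks in which events trigger further events. When the timestamps are shifted by independent noise of unknown distribution, the integrated cumulants of an MHP do not change. This invariance gives no finite-sample guarantee, and heavy-tailed noise moves part of the cumulants to lags that cannot be observed. We show that suitable cross ratios of factorial cumulant spectra overcome this difficulty.

We consider stationary MHPs of fixed dimension whose excitation functions have exponential tails. The network ranges over a compact set and satisfies an explicit regularity condition, which holds whenever the integrated excitation matrix is invertible. If the noise has a bounded moment of some order $p>0$, however small, we estimate this matrix from one record of length $T$ with error $T^{-1/2}$, up to logarithmic factors. The exponent $1/2$ is optimal even without noise. Regularity cannot simply be dropped: for edges into a node that excites nothing, the minimax rate is $T^{-p/(2p+1)}$.

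## 1. Introduction

Infections cause further infections, spikes propagate between neurons, and trades provoke other trades. In each case the data are timestamps labeled by a type, and one wants to know which types excite which, and how strongly. Multivariate Hawkes processes (MHPs) encode the answer in their integrated excitation matrix.

Recorded timestamps are rarely exact. An infection enters a database after incubation, testing and reporting, and a few cases are entered very late. The *random translation* model describes such errors by independent shifts, with an unknown distribution for each type.

Trouleau et al. (2021) studied the first three cumulants of a randomly translated MHP and showed that their integrals do not depend on the noise. They concluded that the NPHC estimator of Achab et al. (2017) stays consistent, and noted that no sample complexity bound was available. Heavy tails are an obstacle to such a bound. Under Pareto noise of index $\alpha$, a fraction of order $T^{-\alpha}$ of the integrated covariance lies at lags longer than the whole record. For $\alpha<1/2$, every integration window therefore misses much more than $T^{-1/2}$.

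In this work, we strengthen their theorem into a finite-sample result whose polynomial rate does not depend on the tail index of the noise.

- We give the translated cumulants of every order, and deduce that certain *cross ratios* are invariant at every frequency where they are defined (Theorem 1). This also corrects the time-resolved formula of Trouleau et al. (2021).
- For regular networks (Definition 1), the mean intensities and finitely many cross ratios determine the network, with a Lipschitz inverse on compact sets. The ratios need only involve cumulants of order at least $n$, for any prescribed $n\ge2$ (Theorem 2).
- Our main result (Theorem 3) concerns regular networks with exponentially tailed excitation functions. It bounds the estimation error by $T^{-1/2}+\tau_T^{\,n}$, up to logarithms, where $\tau_T$ is the probability of a shift longer than $T/200$. The constants depend on the noise only through one quantile.
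- We show that the exponent $1/2$ is optimal, and find the slower minimax rate for edges into nodes without children (Theorem 4).

## 2. Related Works

Moment methods for MHPs start from the spectrum computed by Hawkes (1971) and the cumulant formulas of Jovanović et al. (2015). With exact timestamps, Bacry & Muzy (2016) recover the excitation functions from first- and second-order statistics. Achab et al. (2017) match integrated cumulants up to order three. They prove consistency, without a rate, assuming that their moment equations have a unique solution in a compact set. More recently, Jung & Lee (2026) used integrated cumulants for local identification under a latent common signal, and Kresin et al. (2026) used the factorial bispectrum to detect the direction of time. Herrera-Marín (2026) showed that long memory rules out the rate $T^{-1/2}$ even without noise, so some tail condition on the excitation functions is needed.

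The closest work to ours is Trouleau et al. (2021). Other studies of imperfect observations treat constant shifts (Trouleau et al., 2019), distorted univariate records (Deutsch & Ross, 2021), binned counts (Cheysson & Lang, 2022) and spurious events (Bonnet et al., 2024). We know of no earlier convergence rate for a network under unknown random translations.

Several of our ingredients are classical. The effect of independent displacements on factorial cumulants is standard (Daley & Vere-Jones, 2003; see Brémaud et al., 2005, for power spectra). Cancelling unknown gains by ratios is the idea behind normalized polyspectra (Brillinger, 1965) and closure amplitudes in interferometry (Twiss et al., 1960). Our estimator borrows thresholding over $\ell_1$ balls from Donoho & Johnstone (1994), and its sup-norm fit is in the spirit of Candès & Tao (2007). The new results are the stable inversion of the cross ratios and the rates.

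## 3. Preliminaries

We write $|\cdot|$ for the maximum norm of a vector or matrix, and for the size of a finite set. The Fourier transform is $\mathcal F[f](\omega)=\int e^{-\mathrm i\omega\cdot t}f(t)\,dt$, and $*$ denotes convolution. Bars mark integrated quantities, tildes mark translated ones, and hats mark estimators.

### 3.1. Multivariate Hawkes Process

A $d$-dimensional MHP is a stationary point process with conditional intensities
$$
\mu_i+\sum_{j=1}^d\int_{-\infty}^{t-}G_{ij}(t-u)\,dN_j(u),\qquad i=1,\dots,d.
$$
Here $\mu_i>0$, and the excitation functions $G_{ij}\ge0$ vanish on the negative axis. The matrix $\overline G=\int G(t)\,dt$ has spectral radius below one, and its support is the Granger-causal graph (Eichler et al., 2017). We call $\theta=(\mu,\overline G)$ the *network*. The mean intensity is $\Lambda=(I-\overline G)^{-1}\mu$.

**Definition 1.** A network is *regular* if $\overline G$ has no zero row and no zero column, and the vectors $\overline G_{i\cdot}/\mu_i$, $1\le i\le d$, are pairwise distinct.

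Every network with invertible $\overline G$ is regular. A regular network may be sparse or disconnected.

### 3.2. Poisson Cluster Representation

An MHP is a superposition of independent family trees (Hawkes & Oakes, 1974). Immigrants of type $j$ arrive at rate $\mu_j$. An event of type $j$ at time $u$ has children of type $i$ according to a Poisson process of intensity $G_{ij}(\cdot-u)$. We write $\mathcal C_j$ for the cluster of a type-$j$ immigrant at time $0$, and $t(x)$ for the time of an event $x$. The size $|\mathcal C_j|$ has an exponential moment (see Lemma 4).

### 3.3. Cumulants of a Hawkes Process

Let $\boldsymbol i=(i_1,\dots,i_s)$ be a multi-index of length $s$. The factorial moment measure is the expected counting measure of tuples of distinct events with these types. The factorial cumulant measure is obtained from it by the usual sum over partitions. For a Poisson cluster process, it counts the tuples that lie in a single cluster (Daley & Vere-Jones, 2003, Section 6.3).

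Measuring times from the last event of the tuple gives a finite nonnegative measure $C_{\boldsymbol i}$ on $\mathbb R^{s-1}$, with Fourier transform
$$
S_{\boldsymbol i}(\omega)=\sum_j\mu_j\,\mathbb E\sum_{x_1,\dots,x_s\in\mathcal C_j}^{\neq}e^{-\mathrm i\sum_b\omega_bt(x_b)},\qquad \omega_1+\dots+\omega_s=0. \tag{1}
$$
The inner sum runs over distinct events $x_b$ of types $i_b$. We put $\overline C_{\boldsymbol i}=S_{\boldsymbol i}(0)$, so that $\overline C_i=\Lambda_i$. Allowing repeated events in (1) gives the transform $\mathcal F[K_{\boldsymbol i}]$ of the ordinary cumulant, whose integral is denoted by $\overline K_{\boldsymbol i}$.

We write $j^n$ for the multi-index $(j,\dots,j)$ of length $n$. Counting only the children of an immigrant gives $\overline C_{j^n}\ge\mu_l\overline G_{jl}^{\,n}$ for every $l$. Hence $\overline C_{j^n}>0$ in a regular network.

## 4. Methodology

We first describe the quantities that survive a random translation, and then construct an estimator from them. All proofs are in the Appendix.

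### 4.1. Random Translations

An event $x$ of type $j$ is recorded at time $\tilde t(x)=t(x)+X_x$, where $X_x\sim F_j$. The shifts are independent of each other and of the process. The distributions $F_j$ are unknown and need not have densities. Let $\phi_j=\mathcal F[F_j]$. We observe the types and recorded times of the events with $\tilde t(x)\in[0,T]$.

### 4.2. Cumulants of Randomly Translated MHP

Fix $n\ge2$ and a multi-index $\boldsymbol i$ of length $s\ge2$. For a real $n\times s$ matrix $\omega$ whose rows and columns all sum to zero, define the *cross ratio*
$$
I_{\boldsymbol i}(\omega)=\frac{\prod_{a=1}^nS_{\boldsymbol i}(\omega_{a\cdot})}{\prod_{b=1}^sS_{i_b^n}(\omega_{\cdot b})}. \tag{2}
$$

**Theorem 1.** *For every MHP, all noise distributions and every multi-index,*
$$
\widetilde S_{\boldsymbol i}(\omega)=S_{\boldsymbol i}(\omega)\prod_{b}\phi_{i_b}(\omega_b),\qquad
\mathcal F[\widetilde K_{\boldsymbol i}](\omega)=\sum_\pi\widetilde S_{\boldsymbol i_\pi}(\omega_\pi). \tag{3}
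$$
*The sum runs over partitions of $\{1,\dots,s\}$ into blocks of constant type. The multi-index $\boldsymbol i_\pi$ lists the types of the blocks, and $\omega_\pi$ lists their total frequencies. Moreover, $\widetilde I_{\boldsymbol i}=I_{\boldsymbol i}$ wherever the denominator of $\widetilde I_{\boldsymbol i}$ is nonzero.*

Setting $\omega=0$ in (3) gives the invariance of the integrated cumulants of all orders.

**Remark.** Theorem 1 of Trouleau et al. (2021) expresses the translated cumulant densities by substituting a smoothed excitation function into the noiseless formulas. Their integrated identities are correct, but the time-resolved ones fail in general. For $d=1$, their Equation (5) and our (3) give the respective spectra
$$
\frac{\Lambda}{\big|1-|\phi|^2\mathcal F[G]\big|^2}\qquad\text{and}\qquad\Lambda\Big(1-|\phi|^2+\frac{|\phi|^2}{|1-\mathcal F[G]|^2}\Big).
$$
For $G(t)=e^{-t}/2$, standard exponential noise and $\omega=1$, these equal $1.28\Lambda$ and $1.3\Lambda$. The substitution treats the displacements of adjacent edges of a cluster as independent, although they share the shift of one event.

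At the origin, the cross ratio depends only on the network:
$$
Q_{\boldsymbol i}(\theta):=I_{\boldsymbol i}(0)^{1/n}=\overline C_{\boldsymbol i}\Big/\prod_{b=1}^s\overline C_{i_b^n}^{\,1/n}.
$$
This normalization discards one scale factor per type. We will also discard the cumulants of orders $2,\dots,n-1$. The next theorem shows that the network can still be recovered.

**Theorem 2.** *For every $d\ge1$ and $n\ge2$, there is an integer $m=m(d,n)\ge n$ with the following property. Let $J(\theta)$ be the vector formed by $\Lambda$ and all $Q_{\boldsymbol i}$ of lengths $n\le s\le m$. For every compact set $\Theta$ of regular networks, there is a constant $L_\Theta$ such that*
$$
|\theta-\theta'|\le L_\Theta\,|J(\theta)-J(\theta')|\qquad\text{for all }\theta,\theta'\in\Theta .
$$

For example, one can take $m(1,2)=3$. Indeed, with $r=1/(1-\overline G)$, the known formulas $\overline K_{11}=\Lambda r^2$ and $\overline K_{111}=\Lambda(3r^4-2r^3)$ give
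$$
\Lambda Q_{111}^2=\frac{(r-1)(3r^2+4r+2)^2}{(r+1)^3},
$$
which has a positive derivative for $r>1$.

### 4.3. Cumulant-based Estimation Method

Fix a compact set $\Theta$ of regular networks and constants $\gamma,\Gamma,\sigma>0$. Let $\mathcal M$ be the class of randomly translated MHPs such that, for all $i,j$,
$$
\theta\in\Theta,\qquad\int e^{\gamma t}G_{ij}(t)\,dt\le\Gamma,\qquad F_j([-\sigma,\sigma])\ge\tfrac34 . \tag{4}
$$
No smoothness or parametric form is required of $G$ or $F$.

#### 4.3.1. The Cross-Ratio Estimator

Two observations motivate the construction. First, $I_{\boldsymbol i}$ is analytic near the origin, even when the noisy spectra are merely continuous. Second, in the time domain, its numerator and denominator are integrals of products of at least $n$ cumulants. The unobservable lags therefore enter to the $n$-th power.

Fix $n\ge2$, take $m$ from Theorem 2, and set
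$$
H=T/12,\qquad\varepsilon=(\log T)^{2m+3}/\sqrt T,\qquad k=\lceil n\log_2T\rceil,\qquad U=[-\tfrac12,\tfrac12].
$$

**Step 1: local cumulants.** Let $\boldsymbol i$ have length $s\le m$. Let $y\in\mathbb R^{s-1}$ with $|y|\le3H$, and put $y_s=0$. For nonempty $V\subseteq\{1,\dots,s\}$, define
$$
\widehat M_V(y)=\frac3T\int_{T/3}^{2T/3}\#\big\{(x_b)_{b\in V}\text{ distinct}:\ x_b\text{ has type }i_b,\ \tilde t(x_b)\in u+y_b+U\big\}\,du .
$$
The case $s=1$ defines $\widehat\Lambda$. For $s\ge2$, put
$$
\widehat c_{\boldsymbol i}(y)=\Big(\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{V\in\pi}\widehat M_V(y)-\varepsilon\Big)_+ , \tag{5}
$$
where $\pi$ runs over all partitions of $\{1,\dots,s\}$. Set $\widehat c_{\boldsymbol i}(y)=0$ for $|y|>3H$.

**Step 2: numerator and denominator.** For $n\le s\le m$, let $D=(n-1)(s-1)$, and view $t\in\mathbb R^D$ as an $(n-1)\times(s-1)$ matrix. Define
$$
\widehat A(t)=\int_{\mathbb R^{s-1}}\widehat c_{\boldsymbol i}(v)\prod_{a<n}\widehat c_{\boldsymbol i}(v+t_{a\cdot})\,dv,\qquad
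\widehat B(t)=\int_{\mathbb R^{n-1}}\widehat c_{i_s^n}(v)\prod_{b<s}\widehat c_{i_b^n}(v+t_{\cdot b})\,dv. \tag{6}
$$

**Step 3: polynomial fit.** Let $\delta>0$ be the constant of Lemma 5, which depends only on $\mathcal M$ and $n$. Put $\chi(\omega)=\prod_{l=1}^D(1-\omega_l^2/\delta^2)_+^2$. For a complex polynomial $P$ on $\mathbb R^D$, define $g_P$ by $\mathcal F[g_P]=\chi P$. Write $\|f\|_H=\sup_{|t|\le H/2}|f(t)|$. Choose
$$
\widehat P\in\arg\min_{\deg P\le k}\big\|\widehat A*g_1-\widehat B*g_P\big\|_H,\qquad\widehat Q_{\boldsymbol i}=|\widehat P(0)|^{1/n}. \tag{7}
$$

**Step 4: matching.** Let $\widehat J$ collect $\widehat\Lambda$ and the $\widehat Q_{\boldsymbol i}$. Return $\widehat\theta\in\arg\min_{\theta\in\Theta}|J(\theta)-\widehat J|$.

#### 4.3.2. Finite-Sample Guarantee

Let $\tau_T=\max_jF_j(\{x:|x|>T/200\})$.

**Theorem 3.** *For every $n\ge2$, there is a constant $L$, depending only on $(\Theta,\gamma,\Gamma,\sigma,n)$, such that for every process in $\mathcal M$ and every $T\ge12$,*
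$$
|\widehat\theta-\theta|\le L(\log T)^{12nm}\big(T^{-1/2}+\tau_T^{\,n}\big) \tag{8}
$$
*with probability at least $1-L/T$. The same bound holds for $\mathbb E|\widehat\theta-\theta|$.*

**Corollary 1.** *Assume the first two conditions in (4), and $\int|x|^p\,dF_j\le M_p$ for all $j$ and some $p>0$. Take $\sigma=(4M_p)^{1/p}$ and $n=\max\{2,\lceil1/(2p)\rceil\}$. Then, uniformly over these processes,*
$$
\mathbb E|\widehat\theta-\theta|=O\big((\log T)^{12nm}\,T^{-1/2}\big).
$$
*Thresholding the estimate of $\overline G$ at a sufficiently large multiple of this rate recovers the causal graph with probability $1-O(1/T)$, provided all nonzero entries of $\overline G$ exceed twice the threshold.*

The corollary follows from Markov's inequality, which gives the last condition in (4) and $\tau_T^{\,n}=O(T^{-pn})$. In dimension one, cumulants up to order three thus suffice whenever $p\ge1/4$. This includes Cauchy noise.

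## 5. Optimality Results

We now examine the exponent and the regularity assumption. Call node $i$ a *sink* if column $i$ of $\overline G$ is zero.

**Theorem 4.**

*(a) Fix an MHP with $\overline G\ne0$ and any known noise, possibly zero. There is $c>0$ such that, for large $T$, every estimator of the integrated excitation matrix has expected error at least $cT^{-1/2}$ under one of the models $(\mu,G)$ and $(\mu,(1-T^{-1/2})G)$.*

*(b) Let $\theta_0=(\mu_0,\overline G_0)$ have a sink $i$ whose row is nonzero. Let $\Theta_0$ be a compact neighborhood of $\theta_0$ among the networks in which $i$ is a sink. Fix $p,\gamma>0$ and $\Gamma>|\overline G_0|$. Consider all processes with $\theta\in\Theta_0$, $\int e^{\gamma t}G_{jl}\,dt\le\Gamma$ and $\int|x|^pdF_j\le1$ for all $j,l$. Over this class, as $T\to\infty$,*
$$
\inf_{\widehat g}\ \sup\ \mathbb E\,\big|\widehat g-\overline G_{i\cdot}\big|\asymp T^{-p/(2p+1)} .
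$$

By (a), Corollary 1 is minimax optimal up to logarithms whenever the class contains a process whose network is interior to $\Theta$. Part (b) reflects the fact that a very late event of a sink is almost indistinguishable from an immigrant. Sinks do not affect the other nodes, so Theorem 3 still applies to the network left after deleting them, if that network is regular.

## 6. Conclusion

For regular networks with exponentially tailed excitation functions, random translations with a bounded moment of any positive order cost at most logarithmic factors in the estimation rate. Edges into sinks have a slower rate, which is set by the tail of the noise.

These guarantees are statistical. The dimension is fixed, the logarithmic factors are large, and we make no claim about practical efficiency. We give no closed form for $m(d,n)$ in general. We also leave open the optimal rates for networks with zero rows or with equal normalized rows.

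## References

Achab, M., Bacry, E., Gaïffas, S., Mastromatteo, I., and Muzy, J.-F. Uncovering causality from multivariate Hawkes integrated cumulants. *JMLR*, 18, 2017.

Bacry, E. and Muzy, J.-F. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Trans. Inf. Theory*, 62, 2016.

Bonnet, A., Cheysson, F., Martinez Herrera, M., and Sangnier, M. Spectral analysis for the inference of noisy Hawkes processes. arXiv:2405.12581, 2024.

Brémaud, P., Massoulié, L., and Ridolfi, A. Power spectra of random spike fields and related processes. *Adv. Appl. Probab.*, 37, 2005.

Brillinger, D. R. An introduction to polyspectra. *Ann. Math. Statist.*, 36, 1965.

Burkholder, D. L. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

Candès, E. and Tao, T. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 35, 2007.

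Cheysson, F. and Lang, G. Spectral estimation of Hawkes processes from count data. *Ann. Statist.*, 50, 2022.

Daley, D. J. and Vere-Jones, D. *An Introduction to the Theory of Point Processes*, Vol. I. Springer, 2003.

Deutsch, I. and Ross, G. J. ABC learning of Hawkes processes with missing or noisy event times. arXiv:2006.09015, 2021.

Donoho, D. L. and Johnstone, I. M. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Relat. Fields*, 99, 1994.

Eichler, M., Dahlhaus, R., and Dueck, J. Graphical modeling for multivariate Hawkes processes with nonparametric link functions. *J. Time Ser. Anal.*, 38, 2017.

Hawkes, A. G. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58, 1971.

Hawkes, A. G. and Oakes, D. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 11, 1974.

Herrera-Marín, M. Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267, 2026.

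Hille, E., Szegő, G., and Tamarkin, J. D. On some generalizations of a theorem of A. Markoff. *Duke Math. J.*, 3, 1937.

Jovanović, S., Hertz, J., and Rotter, S. Cumulants of Hawkes point processes. *Phys. Rev. E*, 91, 2015.

Jung, J. and Lee, K. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

Kresin, C., Tang, Y., Baeumer, B., and Wang, T. Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004, 2026.

Trouleau, W., Etesami, J., Grossglauser, M., Kiyavash, N., and Thiran, P. Learning Hawkes processes under synchronization noise. *ICML*, PMLR 97, 2019.

Trouleau, W., Etesami, J., Grossglauser, M., Kiyavash, N., and Thiran, P. Cumulants of Hawkes processes are robust to observation noise. *ICML*, PMLR 139, 2021.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Twiss, R. Q., Carter, A. W. L., and Little, A. G. Brightness distribution over some strong radio sources at 1427 Mc/s. *The Observatory*, 80, 1960.

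## Appendix

### A. Proof of Theorem 1

The translated process is a Poisson cluster process with the same family trees, so (1) holds for it with $\tilde t$ in place of $t$. Given the cluster, distinct events have independent shifts. Averaging over these shifts multiplies each term by $\prod_b\phi_{i_b}(\omega_b)$, which proves the first identity in (3). For the second, group the tuples according to which of their entries coincide.

Finally, translation multiplies the numerator and the denominator of (2) by the same factor $\prod_{a,b}\phi_{i_b}(\omega_{ab})$. ∎

### B. Proof of Theorem 2

Let $g_j$ be column $j$ of $\overline G$, and put
$$
h_j(z)=\mathbb E\prod_{e\in\mathcal C_j}z_{\mathrm{type}(e)},\qquad W(z)=\sum_j\mu_j(h_j(z)-1).
$$
These functions are analytic near $z=\mathbf 1$, and $\partial_{i_1}\cdots\partial_{i_s}W(\mathbf 1)=\overline C_{\boldsymbol i}$. The branching property gives $h_j=z_j\exp(g_j\cdot(h-\mathbf 1))$. Since $I-\overline G$ is invertible, $x=h-\mathbf 1$ is a local coordinate, in which
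$$
z_j=(1+x_j)e^{-g_j\cdot x},\qquad W=\mu\cdot x. \tag{9}
$$
By implicit differentiation, each $\overline C_{\boldsymbol i}$ is a polynomial in $\mu$, $\overline G$ and $(I-\overline G)^{-1}$. Equation (9) also defines $W$ analytically for all real parameters near $\theta$, so we may differentiate in any direction $\dot\theta$.

Put $\rho_j=z_j\partial_jW$ and $\lambda(\rho)=\mu+\overline G\rho$. Comparing coefficients in $\mu\cdot dx=\sum_j\rho_j\,d\log z_j$ gives
$$
h_i=\rho_i/\lambda_i(\rho),\qquad\rho=\big(\operatorname{diag}(1/h_i)-\overline G\big)^{-1}\mu. \tag{10}
$$
Thus $\rho$ is rational in $x$, and is itself a local coordinate near $\Lambda$.

We will use the standard fact that exponentials $e^{w\cdot x}$ with distinct $w$ are linearly independent over the rational functions of $x$.

**Lemma 1.** *Let $\overline G$ have no zero column. If a polynomial $\Pi(z)$ is a combination of $1,e^{g_1\cdot x},\dots,e^{g_d\cdot x}$ with coefficients rational in $x$, then $\Pi$ is constant.*

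*Proof.* By (9),
$$
\Pi(z)=\sum_\alpha\Pi_\alpha(\mathbf 1+x)^\alpha e^{-(\overline G\alpha)\cdot x}. \tag{11}
$$
For $\alpha\ne0$, the vector $-\overline G\alpha$ has a negative entry, so it differs from $0,g_1,\dots,g_d$. Hence $\sum_{\overline G\alpha=w}\Pi_\alpha(\mathbf 1+x)^\alpha=0$ for every $w\ne0$. This forces $\Pi_\alpha=0$ for all $\alpha\ne0$. ∎

**Lemma 2.** *Let $\theta,\theta'$ be regular and $\beta\in(0,\infty)^d$. Suppose that $\Lambda'=\Lambda$ and that, for all lengths $s\ge n$,*
$$
\beta_{i_1}\cdots\beta_{i_s}\overline C'_{\boldsymbol i}=\overline C_{\boldsymbol i}. \tag{12}
$$
*Then $\theta'=\theta$.*

*Proof.* Put $z'_j=1+\beta_j(z_j-1)$, and evaluate all primed functions at $z'$. By (12), there is a polynomial $\Pi$ such that
$$
W'(z')=W(z)+\Pi(z). \tag{13}
$$
Let $\mathcal R$ be the ring of quotients of exponential polynomials in $x$ whose denominators do not vanish at $0$. Differentiating (13) gives $\rho'_j=z'_j(\rho_j/z_j+\partial_j\Pi)/\beta_j\in\mathcal R$. By (10), $h'_j\in\mathcal R$. Therefore both
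$$
u_j:=g'_j\cdot(h'-\mathbf 1)\qquad\text{and}\qquad e^{u_j}=h'_j/z'_j
$$
belong to $\mathcal R$.

On any complex line through $x=0$, both functions extend to meromorphic functions of order at most one. A pole of $u_j$ would be an essential singularity of $e^{u_j}$, so $u_j$ is entire on the line. Then $e^{u_j}$ is a zero-free entire function of order at most one. By Hadamard's factorization theorem, $u_j$ is affine on the line. Since the line is arbitrary and $u_j(0)=0$, the Taylor series of $u_j$ reduces to a linear form $v_j\cdot x$. Consequently,
$$
h'_j=z'_je^{u_j}=(1-\beta_j)e^{v_j\cdot x}+\beta_j(1+x_j)e^{(v_j-g_j)\cdot x}. \tag{14}
$$

Substitute (14) into (13), which reads $\mu'\cdot(h'-\mathbf 1)=\mu\cdot x+\Pi(z)$. By (11), the term $x_j$ with no exponential factor has coefficient $\mu_j>0$ on the right. On the left, the monomial $x_j$ appears only with the factor $e^{(v_j-g_j)\cdot x}$. Thus $v_j=g_j$ for every $j$.

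Lemma 1 now shows that $\Pi$ is constant. The first derivatives of (13) at $\mathbf 1$ give $\beta_j\Lambda'_j=\Lambda_j$, so $\beta=\mathbf 1$. Then $h'=\mathbf 1+x$ by (14), and $g'_j\cdot x=u_j=g_j\cdot x$. Hence $\overline G'=\overline G$ and $\mu'=(I-\overline G)\Lambda=\mu$. ∎

**Lemma 3.** *Let $\theta$ be regular and $b\in\mathbb R^d$, and let dots denote derivatives in a direction $\dot\theta=(\dot\mu,\dot G)$. Suppose that $\dot\Lambda=0$ and that, for all lengths $s\ge n$,*
$$
\dot{\overline C}_{\boldsymbol i}+(b_{i_1}+\dots+b_{i_s})\overline C_{\boldsymbol i}=0. \tag{15}
$$
*Then $\dot\theta=0$.*

*Proof.* Differentiating (9) at fixed $z$ gives $\dot x_j/h_j-g_j\cdot\dot x=\dot g_j\cdot x$. Multiply by $\rho_j$, sum over $j$, and use (10) to obtain $\mu\cdot\dot x=(\dot G\rho)\cdot x$. Hence
$$
\dot W=\dot\lambda(\rho)\cdot x,\qquad\text{where }\dot\lambda(\rho):=\dot\mu+\dot G\rho .
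$$
By (15), the function $\dot W+\sum_jb_j(z_j-1)\partial_jW$ is a polynomial in $z$. It equals
$$
\dot\lambda(\rho)\cdot x+b\cdot\rho-\sum_j\frac{b_j\rho_j}{1+x_j}e^{g_j\cdot x},
$$
so it is constant by Lemma 1. It vanishes at $z=\mathbf 1$, and its first derivatives there give $\dot\Lambda_j+b_j\Lambda_j=0$. Thus $b=0$ and $\dot W\equiv0$.

In the coordinate $\rho$, we obtain the identity of rational functions
$$
\sum_i\dot\lambda_i(\rho)\Big(\frac{\rho_i}{\lambda_i(\rho)}-1\Big)=0 .
$$
By regularity, the affine polynomials $\lambda_i$ are nonconstant and pairwise nonproportional. So $\lambda_i$ divides $\rho_i\dot\lambda_i$. As $\lambda_i(0)>0$, it follows that $\dot\lambda_i=a_i\lambda_i$ for a scalar $a_i$. The identity becomes $a^\top\big((I-\overline G)\rho-\mu\big)\equiv0$. Hence $a=0$ and $\dot\theta=0$. ∎

*Proof of Theorem 2.* After clearing powers of $\det(I-\overline G)$ and $\det(I-\overline G')$, both (12) and (15) are systems of polynomial equations in finitely many variables. By Hilbert's basis theorem, each is equivalent to its subsystem with $n\le s\le m$, for some $m=m(d,n)$.

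If $J(\theta)=J(\theta')$, the subsystem of (12) holds with $\beta_j=(\overline C_{j^n}/\overline C'_{j^n})^{1/n}$. If $\dot J=0$, the subsystem of (15) holds with $b_j=-\dot{\overline C}_{j^n}/(n\overline C_{j^n})$. By Lemmas 2 and 3, the smooth map $J$ is injective on the regular networks, and its derivative is injective at each of them.

Suppose that $|J(\theta_r)-J(\theta'_r)|/|\theta_r-\theta'_r|\to0$ along sequences in $\Theta$. Along a subsequence, both converge, and their limits agree by injectivity. The normalized differences then accumulate at a unit vector in the kernel of the derivative of $J$. This is a contradiction. ∎

### C. Proof of Theorem 3

In this section, $\lesssim$ hides constants that depend only on $(\Theta,\gamma,\Gamma,\sigma,n)$. All multi-indices have length at most $m$.

#### C.1. Uniform Bounds

**Lemma 4.** *For some $\gamma_0>0$, uniformly over $\mathcal M$,*
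$$
\mathbb Ee^{\gamma_0|\mathcal C_j|}\lesssim1,\qquad\int e^{\gamma_0|y|}\,C_{\boldsymbol i}(dy)\lesssim1 .
$$
*Neither bound uses regularity, and the first uses no tail condition.*

*Proof.* Let $x=a(I-\overline G^\top)^{-1}\mathbf 1$. For small $a>0$, uniformly on $\Theta$, we have $x_j^2\le a$. Therefore $e^{a/2}e^{g_j\cdot x}=e^{x_j-a/2}\le1+x_j$. Induction over generations and monotone convergence give $\mathbb Ee^{a|\mathcal C_j|/2}\le1+x_j$.

By convexity, $\int e^{at}G_{ij}\,dt\le\overline G_{ij}+a\Gamma/\gamma$ for $a\le\gamma$. For small $a$, the Neumann series of the matrix $\int e^{at}G\,dt$ is thus uniformly bounded. Its column sums are $\mathbb E\sum_{e\in\mathcal C_j}\exp(at(e))$. So the duration $\Delta_j$ of $\mathcal C_j$ also has a bounded exponential moment. The second integral is at most $\sum_j\mu_j\mathbb E[|\mathcal C_j|^se^{\gamma_0\Delta_j}]$, and the Cauchy–Schwarz inequality completes the proof. ∎

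Let $c_{\boldsymbol i}(y)$ be the factorial cumulant measure of the translated process, evaluated on $\prod_b(y_b+U)$ with $y_s=0$. Then $c_{\boldsymbol i}=\widetilde C_{\boldsymbol i}*w$, where $w$ is the density of $(U_b-U_s)_{b<s}$ for independent uniform variables $U_b$ on $U$. This density is at most one and is supported in $\{|y|\le1\}$. Hence
$$
0\le c_{\boldsymbol i}\le\overline C_{\boldsymbol i},\qquad\|c_{\boldsymbol i}\|_1=\overline C_{\boldsymbol i}\lesssim1. \tag{16}
$$
A recorded lag larger than $H/8-1$ requires either a shift larger than $T/200$ or a true lag larger than $T/2400-1$. By Lemma 4,
$$
\sup_{|y|>H/8}c_{\boldsymbol i}(y)+\int_{|y|>H/8}c_{\boldsymbol i}(y)\,dy\lesssim\overline C_{\boldsymbol i}\,\tau_T+T^{-1}. \tag{17}
$$

Define $A$ and $B$ by (6), with $c$ in place of $\widehat c$. Identify a matrix $\omega$ with zero row and column sums with its upper-left block in $\mathbb R^D$.

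**Lemma 5.** *There is $\delta>0$, depending only on $\mathcal M$ and $n$, such that on $[-\delta,\delta]^D$,*
$$
\mathcal F[A]=I_{\boldsymbol i}\,\mathcal F[B],\qquad|\mathcal F[B]|\gtrsim1,\qquad|I_{\boldsymbol i}|\lesssim\overline C_{\boldsymbol i}^{\,n},\qquad|I_{\boldsymbol i}-P_0|\lesssim2^{-k},
$$
*where $P_0$ is the Taylor polynomial of $I_{\boldsymbol i}$ of degree $k$ at the origin.*

*Proof.* By Fubini's theorem and (3), $\mathcal F[A]$ and $\mathcal F[B]$ are the numerator and the denominator of (2), each multiplied by
$$
\prod_{a,b}\phi_{i_b}(\omega_{ab})\frac{\sin(\omega_{ab}/2)}{\omega_{ab}/2}.
$$
For $|u|\le1/(2\sigma)$, condition (4) gives $\operatorname{Re}\phi_j(u)\ge\frac34\cos\frac12-\frac14>0$. The common factor is therefore bounded away from zero when $\delta$ is small.

By Lemma 4, the noiseless spectra are holomorphic and uniformly bounded in a fixed complex neighborhood of the origin. Also $\overline C_{j^n}\gtrsim1$ on $\Theta$. By Cauchy's estimates, we can choose $\delta$ so that the denominator of (2) is bounded away from zero on the complex polydisc of radius $3\delta$. Then $I_{\boldsymbol i}$ is bounded there, which gives the Taylor bound. The remaining bound follows from $|S_{\boldsymbol i}|\le\overline C_{\boldsymbol i}$ at real frequencies. ∎

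#### C.2. Concentration

**Lemma 6.** *With probability $1-O(1/T)$, uniformly over $\mathcal M$, we have $|\widehat\Lambda-\Lambda|\le\varepsilon$ and, for every $\boldsymbol i$ of length at least two,*
$$
0\le\widehat c_{\boldsymbol i}\le c_{\boldsymbol i}\ \text{ everywhere},\qquad c_{\boldsymbol i}-\widehat c_{\boldsymbol i}\le2\varepsilon\ \text{ on }\{|y|\le3H\}. \tag{18}
$$

*Proof.* We may assume that $T$ is large. The translated clusters form a Poisson process, whose intensity we denote by $\nu$. Say that a cluster *meets* an interval $E$ if one of its recorded times lies in $E$. Integrating over the immigrant's time gives, for any $f\ge0$ and any noise,
$$
\int f(|\mathcal C|)\,\mathbf 1\{\mathcal C\text{ meets }E\}\,d\nu\le\operatorname{length}(E)\sum_j\mu_j\,\mathbb E\big[|\mathcal C_j|f(|\mathcal C_j|)\big]. \tag{19}
$$
Take $f(r)=e^{\gamma_0r}-1$. The exponential formula for Poisson processes shows that the total size of the clusters meeting a unit interval has a bounded exponential moment. Its $L^q$ norm is therefore $\lesssim q$.

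Partition $[0,T]$ into $\lceil T\rceil$ intervals of length at most one. Assign each cluster that meets $[0,T]$ to the interval containing its earliest observed event. This produces $\lceil T\rceil$ independent groups of clusters. Let $Z_l$ be the total size of group $l$, and let $N^*$ be the largest number of observed events in a unit interval. For $q\ge\log T$, we have $\|Z_l\|_q\lesssim q$ and $\|N^*\|_q\lesssim T^{1/q}q\lesssim q$.

Fix $V$ and $y$. Replace group $l$ by an independent copy of size $Z'_l$, deleting and then inserting one event at a time. An event can occupy a given position of a counted tuple only for a set of $u$ of length one. So $\widehat M_V(y)$ changes by at most
$$
\frac{3m}{T}(Z_l+Z'_l)(1+N^*+Z'_l)^{m-1},
$$
whose $L^q$ norm is $\lesssim q^m/T$. By Jensen's inequality, the Doob martingale differences $d_l$ of $\widehat M_V(y)$ satisfy the same bound. Burkholder's (1988) inequality gives, for $q\ge2$,
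$$
\Big\|\sum_ld_l\Big\|_q\le(q-1)\Big(\sum_l\|d_l\|_q^2\Big)^{1/2}\lesssim\frac{q^{m+1}}{\sqrt T}.
$$
With $q=\log^2T$, Markov's inequality yields
$$
|\widehat M_V(y)-\mathbb E\widehat M_V(y)|\lesssim(\log T)^{2m+2}/\sqrt T \tag{20}
$$
outside an event of probability $T^{-\log T}$.

Each tuple contributes to the integral defining $\widehat M_V$ the length of an intersection of intervals, which is 2-Lipschitz in $y$. The expected number of observed tuples is $\lesssim T^m$. Thus $\widehat M_V$ and its mean have Lipschitz constants $\lesssim T^{m+1}$, with probability $1-O(1/T)$. A union bound over a grid of mesh $T^{-m-2}$ makes (20) uniform over $|y|\le3H$.

All intervals used in $\widehat M_V(y)$ lie in $[0,T]$. By stationarity, its mean is the corresponding factorial moment, which is bounded by (16). The partition sum in (5) is therefore within $\varepsilon$ of $c_{\boldsymbol i}(y)$ for large $T$. Since $c_{\boldsymbol i}\ge0$, this proves (18). The case $s=1$ gives the bound on $\widehat\Lambda$. ∎

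#### C.3. Analysis of the Fit

Put $\eta=\varepsilon+\tau_T^{\,n}$ and $\ell=k^{4(n-1)(m-1)}$. We may assume that $\ell^2\eta$ is below a small constant, since otherwise (8) follows from the boundedness of $\Theta$. We work on the event of Lemma 6. Fix $\boldsymbol i$ of length $s\in[n,m]$, and put $\kappa=\overline C_{\boldsymbol i}+\eta$. Tracking $\kappa$ allows us to treat cumulants that are small or zero.

**Errors in the numerator and denominator.** We claim that, for $|t|\le H$,
$$
0\le A-\widehat A\lesssim\eta\kappa^{n-1},\qquad0\le B-\widehat B\lesssim\eta. \tag{21}
$$
Split the integral defining $A-\widehat A$ at $|v|=2H$. When $|v|\le2H$, all arguments have norm at most $3H$. Telescoping the product and using (16) and (18) bounds this part by $2n\varepsilon\overline C_{\boldsymbol i}^{\,n-1}$. When $|v|>2H$, all $n$ arguments have norm larger than $H$. By (17), this part is
$$
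\lesssim(\overline C_{\boldsymbol i}\tau_T+T^{-1})^n\lesssim\eta\kappa^{n-1}.
$$
The argument for $B$ is the same, with $s\ge n$ factors.

For all $t$, we also have $0\le A-\widehat A\le\overline C_{\boldsymbol i}^{\,n}\lesssim\kappa^{n-1}$ and $0\le B-\widehat B\lesssim1$. If $|t|>H/4$, some argument in the integral defining $B$ has norm larger than $H/8$. So (16) and (17) give
$$
\|B\|_1\lesssim1,\qquad\int_{|t|>H/4}B\lesssim\eta^{1/n}. \tag{22}
$$

**Localization of $g_P$.** Let $\deg P\le k$. The $L^2$ Markov inequality states that $\|f'\|_2\lesssim r^2\|f\|_2$ for polynomials $f$ of degree $r$ on a fixed interval (Hille et al., 1937). The function $\chi P$ is a polynomial on the cube $[-\delta,\delta]^D$ and vanishes to second order on its faces. Integrating by parts twice in each variable and using Plancherel's identity, we get
$$
|g_P(t)|\lesssim\ell\,\|g_P\|_2\prod_{l=1}^D(1+t_l^2)^{-1}.
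$$
Since $1/H\lesssim\eta$, it follows that
$$
\|g_P\|_1\lesssim\ell\|g_P\|_2,\qquad\|g_P\mathbf 1_{|t|>H/4}\|_r\lesssim\ell\eta\|g_P\|_2\quad(r=1,2). \tag{23}
$$
In each of the next two convolutions, split the integral according to whether the argument of $g$ has norm at most $H/2$. Use (21) on the first part, and the global bounds with (23) on the second. This gives
$$
\|(A-\widehat A)*g_1\|_H\lesssim\ell\eta\kappa^{n-1},\qquad\|(B-\widehat B)*g_P\|_H\lesssim\ell\eta\|g_P\|_2. \tag{24}
$$

**A lower bound for convolution with $B$.** By Lemma 5 and Plancherel's identity, $\|B*g_P\|_2\gtrsim\|g_P\|_2$. By Young's inequality, (22) and (23),
$$
\|(B*g_P)\mathbf 1_{|t|>H/2}\|_2\le\|B\mathbf 1_{|t|>H/4}\|_1\|g_P\|_2+\|B\|_1\|g_P\mathbf 1_{|t|>H/4}\|_2\lesssim(\eta^{1/n}+\ell\eta)\|g_P\|_2 .
$$
The factor $\eta^{1/n}+\ell\eta$ is small, so
$$
\|g_P\|_2^2\lesssim\int_{|t|\le H/2}|B*g_P|^2\le\|B*g_P\|_H\,\|B\|_1\|g_P\|_1 .
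$$
Using (23) again, we conclude that
$$
\|g_P\|_2\lesssim\ell\,\|B*g_P\|_H. \tag{25}
$$

**The error of the fit.** Since $2^{-k}\le T^{-n}\le\eta^n$, Lemma 5 gives
$$
\|A*g_1-B*g_{P_0}\|_\infty\lesssim\eta^n,\qquad\|g_{P_0}\|_2\lesssim\kappa^{n-1}.
$$
By (24), the objective in (7) is $\lesssim\ell\eta\kappa^{n-1}$ at $P_0$, and hence also at $\widehat P$. Let $e=g_{\widehat P-P_0}$. The triangle inequality and (24) give
$$
\|B*e\|_H\lesssim\ell\eta\,(\kappa^{n-1}+\|e\|_2).
$$
Apply (25) and absorb the term $\ell^2\eta\|e\|_2$ to obtain $\|e\|_2\lesssim\ell^2\eta\kappa^{n-1}$. As $P_0(0)=Q_{\boldsymbol i}^n$ and $\chi(0)=1$,
$$
|\widehat Q_{\boldsymbol i}^{\,n}-Q_{\boldsymbol i}^n|\le|\widehat P(0)-P_0(0)|\le\|e\|_1\lesssim\ell^3\eta\kappa^{n-1}.
$$

We have $\kappa\lesssim Q_{\boldsymbol i}+\eta$. So either $|\widehat Q_{\boldsymbol i}-Q_{\boldsymbol i}|\le\eta$, or $\max(\widehat Q_{\boldsymbol i},Q_{\boldsymbol i})\gtrsim\kappa$. In the second case, use the inequality $|a-b|\max(a,b)^{n-1}\le|a^n-b^n|$ for $a,b\ge0$. In both cases, $|\widehat Q_{\boldsymbol i}-Q_{\boldsymbol i}|\lesssim\ell^3\eta$.

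Finally, Theorem 2 and Step 4 give
$$
|\widehat\theta-\theta|\le2L_\Theta|\widehat J-J(\theta)|\lesssim\ell^3\eta .
$$
This proves (8), because $12(n-1)(m-1)+2m+3\le12nm$. The exceptional event contributes $O(1/T)$ to the expected error. ∎

### D. Proof of Theorem 4

We use two standard facts. First, suppose that two laws have Kullback–Leibler divergence at most $K$ and parameters at distance $\Delta$. Then every estimator has expected error at least $\Delta e^{-K}/8$ under one of them (Tsybakov, 2009, Chapter 2). Second, the divergence of a Poisson process of intensity $f\nu$ from one of finite intensity $\nu$ is
$$
\int(f\log f-f+1)\,d\nu\le\int(f-1)^2d\nu .
$$

**Part (a).** Let $\eta=T^{-1/2}$. Reveal every cluster that meets $[0,T]$, with its family tree, true times and shifts. This can only increase the divergence. Scaling $G$ by $1-\eta$ multiplies the intensity of a cluster by
$$
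f(\mathcal C)=(1-\eta)^{|\mathcal C|-1}\exp\Big(\eta\sum_{x\in\mathcal C}\sum_i\overline G_{i,\mathrm{type}(x)}\Big).
$$
Thus $|\log f|\lesssim\eta|\mathcal C|$. By (19) and the first bound of Lemma 4, the divergence is $\lesssim T\eta^2=1$ for large $T$. The two matrices are at distance $\eta|\overline G|$, which proves (a).

**Part (b), lower bound.** With or without noise, the covariance measure is nonnegative with total mass $\overline K_{jj}$. Hence
$$
\operatorname{Var}\int f\,d\widetilde N_j\le\overline K_{jj}\|f\|_2^2. \tag{26}
$$
Let $b=T^{1/(2p+1)}$ and $\eta=b^{-p}$. The first model has network $\theta_0$, no noise, and excitation functions that satisfy the tail condition strictly. Put $Y(t)=\sum_j\int G_{ij}(t-u)\,dN_j(u)$. The second model changes only node $i$:
$$
G'_{i\cdot}=(1+\eta)G_{i\cdot},\qquad\mu'_i=\mu_i-\eta\,\mathbb EY,\qquad F'_i=\frac{\delta_0+\eta\,\mathrm{Unif}[0,b]}{1+\eta}.
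$$
Its noise has $p$-th moment at most $\eta b^p=1$, and it belongs to the class for large $T$.

Reveal all events of the other types, on the whole line. Since $i$ is a sink, they have the same law in both models. Given these events, the recorded events of type $i$ form a Poisson process. Its intensities in the two models are
$$
\mu_i+Y(t)\qquad\text{and}\qquad\mu_i+Y(t)+\eta\Big(\frac1b\int_{t-b}^tY(u)\,du-\mathbb EY\Big).
$$
By (26) and Young's inequality, the term in parentheses has second moment $\lesssim1/b$. The divergence is therefore $\lesssim T\eta^2/b=1$. The two rows are at distance of order $\eta=T^{-p/(2p+1)}$.

**Part (b), upper bound.** With the same $b$, let $f(u,v)=\mathbf 1\{T/3\le u\le2T/3,\ |v-u|\le b\}$, and put
$$
\widehat K_{jl}=\frac3T\iint f(u,v)\,\big(d\widetilde N_j(u)-\widehat\Lambda_jdu\big)\big(d\widetilde N_l(v)-\widehat\Lambda_ldv\big).
$$
By (26) and the Cauchy–Schwarz inequality, replacing $\widehat\Lambda$ by $\Lambda$ changes this statistic by $O(b/T)$ in $L^1$. After this replacement, its mean is the covariance mass at lags up to $b$. By Lemma 4 and Markov's inequality, this mass equals $\overline K_{jl}+O(b^{-p})$.

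The variance is the sum of one fourth-cumulant term and two products of covariances. These measures are nonnegative, and their total masses do not depend on the noise, by Theorem 1. Bounding one copy of $f$ by one shows that the first term is $O(1/T)$ and the other two are $O(b/T)$. Hence
$$
\mathbb E|\widehat K-\overline K|\lesssim b^{-p}+\sqrt{b/T}\lesssim T^{-p/(2p+1)}.
$$

With $R=(I-\overline G)^{-1}$, we have $\overline K=R\operatorname{diag}(\Lambda)R^\top$ (Achab et al., 2017). Since $i$ is a sink, $R_{li}=0$ for $l\ne i$. Row $i$ of the identity $(I-\overline G)\overline K=\operatorname{diag}(\Lambda)R^\top$ therefore gives
$$
\overline K_{il}=\sum_{j\ne i}\overline G_{ij}\overline K_{jl},\qquad l\ne i.
$$
The matrix of this linear system is uniformly positive definite on $\Theta_0$. Solve the system with $\widehat K$ in place of $\overline K$, returning zero if it is singular, and clip the entries to $[0,\Gamma]$. The resulting error is $\lesssim|\widehat K-\overline K|$, which completes the proof. ∎
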